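# Rarely Switched: The Price of Contiguity in Egalitarian Division of Electricity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When electricity is scarce, households must take turns. Hartman, Baghel and Segal-Halevi gave an FPTAS for leximin-optimal schedules on tree networks. Their schedules may switch a household on and off many times, and they asked what can be achieved with contiguous allocations. We study this question on general networks, where each of $n$ households may receive at most $k$ time intervals.

Let $\Lambda$ be the ratio of the supply to the smallest demand. We prove that the worst-case multiplicative loss in egalitarian welfare is $1+\min\{n/k^2,\log\Lambda\}$, up to factors polylogarithmic in $n$. Thus about $\sqrt n$ intervals per household are necessary and sufficient to guarantee a polylogarithmic loss on every network. For fixed $k$ we obtain the exact order, $\Theta(\min\{n,\log\Lambda\})$, and we show that with equal demands it is $\Theta(\log n)$. For $k=1$, a linear loss occurs even on planar networks, with exponentially varying demands. Finally, with general networks and demands, the best contiguous allocation is NP-hard to approximate within $n^{1-\epsilon}$.

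## 1 Introduction

A power station that cannot serve all its customers at once has to disconnect some of them. Since power reaches a household through other households, the connected households must form a connected part of the network at every moment. Hartman, Baghel and Segal-Halevi [10] introduced a model of fair division with this constraint. They proved that maximizing the smallest connection time is NP-hard, and gave a Fully Polynomial-Time Approximation Scheme (FPTAS) for leximin when the network is a tree.

Their model counts only the total connection time. In practice, an uninterrupted hour is more useful than sixty scattered minutes. One of the directions proposed in [10] is therefore to give each household a single interval. Another is to go beyond trees.

How much fairness survives when we do both, and how many intervals are needed to restore it?

**Contributions.** We call the ratio between the optimal egalitarian welfare without and with a limit of $k$ intervals per household the *price of $k$ intervals*. Let $\Lambda$ be the supply divided by the smallest demand. We show that, over general networks with $n$ households, the worst-case price is

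$$\Omega\Big(\min\Big\{\frac n{k^2},\ \log\Lambda\Big\}\Big)\qquad\text{and}\qquad O\Big(\min\Big\{n,\ \log\Lambda,\ \log^2n+\frac n{k^2}\log^6n\Big\}\Big).$$

The lower bound is proved in Section 3. For example, there are planar networks in which every household can be connected a quarter of the time, yet every contiguous allocation leaves some household with only $O(1/n)$. This example has exponentially varying demands, which the upper bound shows to be unavoidable. With equal demands, the worst-case price is $\Theta(\log n)$ whenever $k\le n^{1/2-\epsilon}$ for a fixed $\epsilon>0$.

One might instead hope to approximate the best *contiguous* allocation. On general networks this is NP-hard within $n^{1-\epsilon}$, and also within a small constant times $\log\Lambda$ (Section 4). A simple next-fit algorithm attains the factor $O(\min\{n,\log\Lambda\})$ (Section 5.1).

The main technical step is to show that $n/k^2$ is the right trade-off (Section 5.2). It rests on a theorem about flows that may be of independent interest. Every integral flow of value $W$ in an acyclic graph with $\nu$ vertices can be decomposed into a sequence of paths in which each vertex appears in $O(\sqrt W\log\nu)$ blocks of consecutive paths (Section 5.3).

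### 1.1 Related Work

**Fair electricity division:** Household-level load shedding was studied by Oluwasuji et al. [14]. Baghel, Ravsky and Segal-Halevi [2] approach egalitarian connection times through bin packing, without a network. The FPTAS of [10], the work closest to ours, uses a reduction from leximin to utilitarian optimization [9]. Dey, Kolay and Singh [5] give an FPTAS for a related connected knapsack problem on graphs of bounded treewidth. We know of no earlier bounds on the price of limiting the number of intervals in the network model.

**Connected pieces:** The cost of fairness with connected pieces has been studied for cakes [1], and the cost of connectivity for indivisible goods [3]. In those settings the bundles are disjoint. Here they overlap, and one household may have to stay connected to feed another.

**Packing trees:** Covering a tree by rooted subtrees of bounded size arises in virtual machine placement [15], and a next-fit procedure for it appears in [6]. We also use next-fit, but compare it with the best fractional schedule on an arbitrary network.

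**Techniques:** Lemma 2 is the counting argument behind the interval number of complete bipartite graphs [16]. Our hardness gadget uses the classical fact that the subdivided claw is not an interval graph [13].

Lemma 9 uses the reweighting method that Welzl [17] and Chazelle and Welzl [4] developed for low crossing numbers. Their theorems need a set system of low complexity, whereas a fixed family of paths can be an arbitrary set system. We replace that assumption by the freedom to decompose the flow anew. In doing so we use the sparsity of acyclic flows in simple graphs [12], which goes back to the ideas of Even and Tarjan [7]. The detours of Section 5.2 are the usual reduced costs of shortest-path algorithms [11].

## 2 Model

We follow [10]. There is a set $N$ of $n\ge2$ agents with demands $d_i>0$, a supply $S$, and an undirected graph $G$ on $N\cup\{s\}$, where $s$ is the power station. We write $d(C):=\sum_{i\in C}d_i$ and assume $d(N)>S$. Let $\Lambda:=S/\min_i d_i$. The symbol $\log$ denotes the logarithm to base 2.

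**Configurations.** A set $C\subseteq N$ is a *feasible configuration* if $d(C)\le S$ and $C\cup\{s\}$ induces a connected subgraph. We assume that each agent belongs to some feasible configuration.

**Solutions.** An *allocation* gives each agent $i$ a set $A_i\subseteq[0,1)$, which is a finite union of disjoint intervals of the form $[a,b)$. At every time $t$, the set $\{i:t\in A_i\}$ of agents who are *on* must be a feasible configuration. In a *$k$-interval allocation*, each $A_i$ consists of at most $k$ intervals. For $k=1$ we call the allocation *contiguous*.

**Utilities.** The utility $u_i$ of agent $i$ is the total length of $A_i$.

**Runs.** In a sequence of sets, a *run* of an element is a maximal block of consecutive sets containing it. Suppose that a sequence of $q$ feasible configurations covers $N$ and each agent has at most $k$ runs. Using each configuration for time $1/q$ gives a $k$-interval allocation with all utilities at least $1/q$.

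**Example.** Let three agents of demand 1 be adjacent to $s$, and let $S=2$. The sequence $\{1,2\},\{2,3\},\{3,1\}$ gives everyone utility $2/3$, but agent 1 receives two intervals. A contiguous allocation cannot give everyone more than $1/2$, since all three intervals would contain the midpoint.

### 2.1 Fairness Measurements

**Egalitarian Welfare.** Let $\mathrm{OPT}$ be the maximum of $\min_i u_i$ over all allocations, and let $\mathrm{OPT}_k$ be its supremum over $k$-interval allocations. The price of $k$ intervals is $\mathrm{OPT}/\mathrm{OPT}_k$.

**Leximin.** A leximin allocation lexicographically maximizes the utility vector sorted in non-decreasing order. An $\alpha$-leximin approximation [9,10] is an allocation whose sorted vector is lexicographically at least $\alpha$ times that of every competing allocation. In particular, it approximates the egalitarian welfare within the same factor. All our negative results therefore apply to leximin approximation too.

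## 3 Few Intervals Can Cost Almost All of the Welfare

A *layered network* has agents in layers $V_1,\dots,V_h$. The station is adjacent to all of $V_1$, and every other edge joins consecutive layers. Agents in $V_j$ have demand $2^{h-j}$, and $S=2^h-1$. Given an allocation, call an agent a *dead end* if it is never on together with an agent of the next layer.

**Lemma 1.** *In a layered network, the feasible configurations are exactly the paths from $s$ that use one agent from each of the layers $V_1,\dots,V_j$, for some $j\ge0$. An allocation with $p\ge1$ dead ends has egalitarian welfare at most $1/p$.*

*Proof.* These paths are clearly feasible. A feasible configuration that meets $V_j$ also meets all earlier layers. If it had two agents in $V_j$, its demand would be at least $\sum_{i\le j}2^{h-i}+2^{h-j}=2^h>S$.

Whenever a dead end is on, it is the last agent of the path. Hence no two dead ends are on together. ∎

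**Lemma 2.** *Let $X,Y$ be disjoint sets of $w$ agents each. Consider a $k$-interval allocation in which no two agents of $X$ are ever on together, and likewise for $Y$. At most $2kw-1$ pairs $(a,b)\in X\times Y$ satisfy $A_a\cap A_b\ne\emptyset$.*

*Proof.* Sort the at most $2kw$ intervals by their left endpoints, and charge each intersecting pair to its later member. The earlier member contains the left endpoint of the later one and belongs to the opposite side. So each interval is charged at most once, and the first is not charged. ∎

**Theorem 1.** *For all integers $k,L\ge1$ there is an instance with $n\le15k^2L$ and $\Lambda<2^{2L+1}$ in which*

$$\mathrm{OPT}=\frac1{9k^2}\qquad\text{and}\qquad\mathrm{OPT}_k\le\frac1{3k^2L}\le\frac5n.$$

*In particular, the price of $k$ intervals is at least $L/3$.*

*Proof.* Let $w=3k$. Take a layered network with layers $J_0,M_1,J_1,\dots,M_L,J_L$. Each $J_i$ consists of $w$ *junctions*, numbered $1,\dots,w$. For each pair $(a,b)\in J_{i-1}\times J_i$, the layer $M_i$ has one *connector*, adjacent only to $a$ and $b$.

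For each $(a,b)\in[w]^2$, take the path that uses junction $a$ of $J_i$ for even $i$ and junction $b$ for odd $i$. These $w^2$ paths cover all agents. No two of the $w^2$ agents in $M_1$ can be on together, so $\mathrm{OPT}=1/w^2$.

Now fix a $k$-interval allocation. When the connector of $(a,b)$ is on, $a$ is on, and the only agent of the next layer that can be on is $b$. So this connector is a dead end if $A_a\cap A_b=\emptyset$. By Lemma 2, each $M_i$ contains at least $w^2-2kw=3k^2$ dead ends. Lemma 1 completes the proof. ∎

**Planar networks.** For $k=1$ we may take $w=2$, since Lemma 2 still gives a dead end in each $M_i$. Then $n=6L+2$, $\mathrm{OPT}=1/4$ and $\mathrm{OPT}_1\le6/(n-2)$. This network has maximum degree four and is planar. To draw it, put $s$ at the origin and the two junctions of $J_i$ at distance $i+1$ from it, on the horizontal axis for even $i$ and on the vertical axis for odd $i$.

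Large demands can be simulated by long chains of households.

**Theorem 2.** *For all integers $k,L\ge1$ there is an instance with unit demands and $n\le36k^24^L$ in which the price of $k$ intervals is at least $L/3$.*

*Proof.* Keep the junctions $J_0,\dots,J_L$, with $w=3k$, and let $\ell_i=3\cdot4^{L-i}$. Join each pair in $J_{i-1}\times J_i$ by a separate path of $\ell_i$ edges, called a *cable of stage $i$*. Here $0\le i\le L$ and $J_{-1}=\{s\}$. Set $D_i=\ell_0+\dots+\ell_i$ and $S=D_L$, so that

$$S-D_i=\ell_i/3-1.\tag{1}$$

As before, $w^2$ paths of $S$ agents each cover the network. Hence $\mathrm{OPT}\ge1/w^2$ and $n\le w^2S\le36k^24^L$. On each cable of stage $i\ge1$, call the agent at distance $2\ell_i/3$ from its end in $J_{i-1}$ the *marker*.

Let $C$ be a feasible configuration containing $b\in J_i$, and let $P$ be a simple path from $s$ to $b$ within $C\cup\{s\}$. Suppose that $P$ traverses a cable backwards. The last such cable has a stage $j\le i+1$, so $P$ has at least $D_i+2\ell_j\ge D_i+\ell_i/2>S$ agents, which is impossible. Thus $P$ uses one cable of each stage $0,\dots,i$. By (1), fewer than $\ell_i/3$ agents of $C$ lie outside $P$. This has two consequences.

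- $C$ contains no second junction of $J_i$, since that junction would need a second complete cable of stage $i$.
- Every marker of stage $i$ in $C$ lies on $P$, since a marker needs at least $\ell_i/3$ agents of its own cable.

Fix a $k$-interval allocation, and call a marker *dead* if the two ends of its cable are never on together. By the first consequence and Lemma 2, each stage $i\ge1$ has at least $3k^2$ dead markers.

By the second consequence, when a dead marker of stage $i$ is on, all of $J_i$ is off. So no marker of a later stage is on. No other marker of stage $i$ is on either: both would be fed from $J_{i-1}$, which takes at least $D_{i-1}+4\ell_i/3>S$ agents. Thus no two dead markers are on together, and $\mathrm{OPT}_k\le1/(3k^2L)$. ∎

## 4 Approximating the Best Contiguous Allocation is NP-Hard

We now compare an algorithm with $\mathrm{OPT}_1$ rather than with $\mathrm{OPT}$.

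**Theorem 3.** *On general networks, the following hold.*

1. *For every fixed $\epsilon\in(0,1)$, it is NP-hard to approximate $\mathrm{OPT}_1$ within a factor $n^{1-\epsilon}$, when the demands are written in binary.*
2. *There is a constant $c>0$ such that, for every sufficiently large fixed $\Lambda_0$, it is NP-hard to approximate $\mathrm{OPT}_1$ within a factor $c\log\Lambda_0$ on instances with $\Lambda\le\Lambda_0$.*

*Proof.* Consider formulas with $m$ clauses, each with exactly three variables, in which each variable occurs in exactly five clauses. Feige [8] proved that, for some constant $\gamma>0$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment violates at least $\gamma m$ clauses.

Given such a formula, with $p=3m/5$ variables, we build a gadget with three layers: upper agents, connectors and lower agents.

- For each variable $x$ there are upper agents $a_x,a'_x,a''_x$ and lower agents $b_x,b_{\neg x},b'_x,b''_x$. Four connectors join the pairs $(a'_x,b'_x)$, $(a_x,b'_x)$, $(a_x,b''_x)$ and $(a''_x,b''_x)$. A fifth connector, the *switch*, is adjacent to $a_x$, $b_x$ and $b_{\neg x}$.
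- For each clause $Q$ there is an upper agent $a_Q$, and a connector adjacent to $a_Q$ and to $b_\ell$ for every literal $\ell\in Q$. We do the same for an auxiliary clause $x\vee\neg x$ for each variable $x$.

Stack $L$ copies of the gadget, and join every lower agent of a copy to every upper agent of the next. This gives a layered network with $n\le11mL$ and $\Lambda<2^{3L}$.

*Satisfiable formulas.* Fix a satisfying assignment and choose a true literal in every clause, including the auxiliary ones. Process the variables in turn. If $\ell$ is the false literal of $x$, list the pairs

$$(a'_x,b'_x),\ (a_x,b'_x),\ (a_x,b_\ell),\ (a_x,b''_x),\ (a''_x,b''_x).$$

Then list $(a_Q,b_{\neg\ell})$ for every clause $Q$ that chose $\neg\ell$. Each pair, with its connector and repeated in all copies, is a feasible configuration. Every agent has exactly one run, and there are $6p+m\le5m$ configurations. Hence $\mathrm{OPT}_1\ge1/(5m)$.

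*Formulas far from satisfiable.* Fix a contiguous allocation and one copy of the gadget. For each switch that is not a dead end, choose a literal $\ell$ such that $b_\ell$ is at some time on together with the switch, and make $\ell$ false. Set the other variables arbitrarily.

Consider an original clause $Q$ such that neither its connector nor any of the five connectors of any of its variables is a dead end. Then $A_{a_Q}$ meets $A_{b_\ell}$ for some $\ell\in Q$. Let $x$ be the variable of $\ell$, and suppose that $\ell$ is false. The interval of $a_x$ then meets the three disjoint intervals of $b'_x,b''_x,b_\ell$, so it contains the middle one. But each of these three intervals meets the interval of another upper agent, namely $a'_x$, $a''_x$ or $a_Q$. Two upper agents are then on together, contradicting Lemma 1. Hence $Q$ is satisfied.

Each dead end excludes at most five clauses from this argument. So each copy has at least $\gamma m/5$ dead ends, and $\mathrm{OPT}_1\le5/(\gamma mL)$.

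The gap between the two cases is at least $\gamma L/25$. For the first claim take $L=m^{\lceil1/\epsilon\rceil}$, so that $n^{1-\epsilon}=o(L)$. For the second take $L=\lfloor(\log\Lambda_0)/3\rfloor$. ∎

## 5 Nearly Matching Upper Bounds for General Networks

In this section we prove two upper bounds.

**Theorem 4.** *For every instance, one can compute in polynomial time a contiguous allocation with egalitarian welfare at least*

$$\max\Big\{\frac1n,\ \frac{\mathrm{OPT}}{4+3\ln\Lambda}\Big\}.$$

**Theorem 5.** *Every instance has an allocation with $O(\log^3n/\sqrt{\mathrm{OPT}})$ intervals per agent and egalitarian welfare $\Omega(\mathrm{OPT}/\log^2n)$. It also has an allocation, with the same bound on the intervals, that gives every agent an $\Omega(1/\log^3n)$ fraction of its leximin utility.*

Together with Section 3, they give the bounds announced in the introduction.

**Corollary 1.** *Let $n,\Lambda_0\ge2$ and $k\ge1$. Over instances with at most $n$ agents and $\Lambda\le\Lambda_0$, the worst-case price of $k$ intervals is*

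$$\Omega\big(\min\{n/k^2,\log\Lambda_0\}\big)\qquad\text{and}\qquad O\big(\min\{n,\ \log\Lambda_0,\ \log^2n+(n/k^2)\log^6n\}\big).$$

*Over all instances with at most $n$ agents and equal demands, it is $\Theta(\log n)$ whenever $k\le n^{1/2-\epsilon}$ for a fixed $\epsilon>0$.*

*Proof.* For the lower bound, use Theorem 1 with $L=\lfloor\min\{n/(15k^2),(\log\Lambda_0-1)/2\}\rfloor$. If $L=0$, the claim is trivial.

The first two upper bounds follow from Theorem 4. If $k$ is at least the number of intervals in Theorem 5, the price is $O(\log^2n)$. Otherwise $\mathrm{OPT}=O(\log^6n/k^2)$, and we use $\mathrm{OPT}_k\ge1/n$.

With equal demands, $d(N)>S$ implies $\Lambda<n$, so the last claim follows from Theorems 2 and 4. ∎

We use the following notation. Let $\operatorname{dist}(v)$ be the smallest demand of a path from $s$ to $v$, including $v$, with $\operatorname{dist}(s)=0$. The *slack* of $v$ is $\sigma(v):=S-\operatorname{dist}(v)\ge0$. Fix a shortest-path tree $T$ rooted at $s$, and let $\Pi(v)$ be the set of agents on its path to $v$.

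### 5.1 One Interval: Next-Fit

Consider a rooted tree with a budget $b$ and positive demands on the non-root vertices, in which every path from the root has demand at most $b$. The *room* $\rho(v)$ of a non-root vertex is $b$ minus the demand of its proper ancestors.

**Lemma 3.** *Such a tree can be covered, in polynomial time, by a sequence of at most $1+3\sum_v d_v/\rho(v)$ subtrees, so that every vertex has one run. Each subtree contains the root and has demand at most $b$. If there are $p\ge1$ non-root vertices, there are at most $p$ subtrees.*

*Proof.* List the non-root vertices in preorder. The *closure* of a set consists of its vertices and all their ancestors. Cut the list greedily into maximal blocks whose closures have demand at most $b$, and output the closures. A single vertex always fits. A vertex and its descendants are consecutive in the list, so every vertex has one run.

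Let $a_1,\dots,a_q$ be the first vertices of the blocks. For $j<q$, let $z$ be the lowest vertex that is a proper ancestor of both $a_j$ and $a_{j+1}$. The closure of the list segment from $a_j$ to $a_{j+1}$, inclusive, has demand greater than $b$. It consists of the path to $z$ and a set $X_j$ of proper descendants of $z$. So $d(X_j)$ exceeds the budget left after the path to $z$, which is at least $\rho(v)$ for every $v\in X_j$. Therefore $\sum_{v\in X_j}d_v/\rho(v)>1$.

A vertex $v$ lies in the segment from $a_j$ to $a_{j+1}$ for at most two values of $j$. If $v\in X_j$ lies outside this segment, then it is an ancestor of $a_j$ and not of $a_{j+1}$, which happens for at most one $j$. Summing over $j$ gives $q-1\le3\sum_v d_v/\rho(v)$. ∎

*Proof of Theorem 4.* Apply Lemma 3 to $T$ with budget $S$. Here $\rho(v)=\sigma(v)+d_v$. We obtain $q\le n$ configurations, and it remains to bound $q$ in terms of $\mathrm{OPT}$.

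Let $C$ be any feasible configuration of $G$. Order it as $v_1,v_2,\dots$ so that every prefix is connected together with $s$. Put $y_j=S-d(\{v_1,\dots,v_j\})$ and $\delta=\min_i d_i$. Then $\sigma(v_j)\ge y_j$, so $\rho(v_j)\ge\max\{y_{j-1},\delta\}$. Hence

$$\sum_{v\in C}\frac{d_v}{\rho(v)}\le\sum_j\frac{y_{j-1}-y_j}{\max\{y_{j-1},\delta\}}\le\int_0^S\frac{dy}{\max\{y,\delta\}}=1+\ln\Lambda.\tag{2}$$

Averaging (2) over time in an optimal allocation gives $\mathrm{OPT}\cdot\sum_{v\in N}d_v/\rho(v)\le1+\ln\Lambda$. Since $\mathrm{OPT}\le1$, we get $q\le(4+3\ln\Lambda)/\mathrm{OPT}$. ∎

### 5.2 Many Intervals: A Reduction to Flow Ordering

Theorem 5 follows from a statement about rearranging configurations.

**Lemma 4.** *The union of any $W\ge1$ feasible configurations can be covered by a sequence of $O(W\log n)$ feasible configurations in which every agent has $O(\sqrt W\log^{5/2}n)$ runs.*

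*Proof of Theorem 5.* Fix a leximin allocation and a number $r\in(0,1]$. Sample $W=\lceil\ln(2n)/r\rceil$ independent uniform times. With probability at least $1/2$, the configurations at these times cover all agents of utility at least $r$. By Lemma 4, these agents are covered by a sequence of $O(\log^2n/r)$ configurations with $O(\log^3n/\sqrt r)$ runs per agent.

Taking $r=\mathrm{OPT}$ proves the first claim. For the second, take $r=2^{-j}$ for $0\le j\le\lceil\log(1/\mathrm{OPT})\rceil$, and divide the time equally among the resulting sequences. There are $O(\log n)$ sequences, because $\mathrm{OPT}\ge1/n$. Their bounds on the number of runs form a geometric series. ∎

To prove Lemma 4 we use the following problem.

> **Flow Ordering**
>
> **Input:** A *flow of value $W$*. This is a directed acyclic multigraph with a source, a sink and $\nu\ge1$ inner vertices. Exactly $W$ arcs leave the source, none enters the source or leaves the sink, and each inner vertex has equal in-degree and out-degree.
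>
> **Output:** A sequence of $W$ source–sink paths, called *routes*, that partition the arcs, such that every vertex has few runs.

**Theorem 6.** *Every flow of value $W\ge1$ has an ordering in which every vertex has $O(\sqrt W\log(2\nu))$ runs.*

We prove Theorem 6 in Section 5.3. The difficulty in applying it is that it joins the beginning of one path to the end of another, which could exceed the supply. We therefore split each configuration into a part that is very close to a shortest path, and parts that next-fit can handle.

Let $K=12n^2$. We define two kinds of parts.

- A *pocket* is a pair $(z,B)$, with an *anchor* $z\in N\cup\{s\}$ and $B\subseteq N\setminus\{z\}$, such that $B\cup\{z\}$ is connected and $d(B)\le(1-1/K)\sigma(z)$. It covers the agents in $B\cup\{z\}$.
- A *trunk* is a feasible configuration $R$ with a *tip* $z\in R\cup\{s\}$ such that $d(R)\le\operatorname{dist}(z)+\sigma(z)/K$.

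**Lemma 5.** *Every feasible configuration $C$ is covered by one trunk and at most two pockets.*

*Proof.* Root a spanning tree of $C\cup\{s\}$ at $s$, and let $D_v$ be the set of proper descendants of $v$. Put $\eta(v)=d(C\setminus D_v)-\operatorname{dist}(v)\ge0$. Since $d(C)\le S$,

$$d(D_v)\le\sigma(v)-\eta(v).\tag{3}$$

Call $v$ *lean* if $\eta(v)\le\sigma(v)/K$. The root is lean, so there is a lean vertex $z$ with no lean child. Then $C\setminus D_z$ is a trunk with tip $z$.

If $z$ has children, let $y$ be one whose subtree has the largest demand. As $y$ is not lean, (3) shows that $(y,D_y)$ is a pocket. The other subtrees below $z$ have total demand at most $(1-1/n)d(D_z)\le(1-1/K)\sigma(z)$, so they form a pocket with anchor $z$. ∎

**Lemma 6.** *Any $p$ pockets can be covered by a sequence of $O(p\log n)$ feasible configurations in which every agent has at most two runs.*

*Proof.* Let $U$ be the union of the sets $B$. Form a digraph from $G[U]$ by directing each edge both ways. For each distinct anchor $z$, add a new vertex $\hat z$ of demand $\operatorname{dist}(z)$, with arcs to the neighbors of $z$ in $U$. Add a new root with arcs to all the vertices $\hat z$. Take a shortest-path tree of this digraph, with distances $\operatorname{dist}'$, and let $T_z$ be the subtree rooted at $\hat z$.

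Given a pocket $(z,B)$, order $B$ as $v_1,v_2,\dots$ so that every prefix is connected together with $z$. Then

$$\operatorname{dist}'(v_j)\le\operatorname{dist}(z)+d(\{v_1,\dots,v_j\})\le S.$$

Hence Lemma 3 applies to every tree $T_z$, with budget $\sigma(z)$ and no demand at its root. Whichever tree contains $v_j$, its room is

$$\rho(v_j)=S-\operatorname{dist}'(v_j)+d_{v_j}\ge\sigma(z)-d(\{v_1,\dots,v_{j-1}\}).$$

As in (2), if $B\neq\emptyset$ we get $\sum_{v\in B}d_v/\rho(v)\le\int_{\sigma(z)/K}^{\sigma(z)}dy/y=\ln K$. So Lemma 3 produces at most $p(1+3\ln K)$ subtrees in total.

In each subtree of $T_z$, replace $\hat z$ by $\Pi(z)$. This gives a feasible configuration. Concatenate the sequences, taking the anchors in the preorder of $T$. An agent has at most one run as a member of the sets $\Pi(z)$, and at most one as a member of $U$. ∎

**Lemma 7.** *Any $W$ trunks can be covered by a sequence of $O(W\log n)$ feasible configurations in which every agent has $O(\sqrt W\log^{5/2}n)$ runs.*

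*Proof.* A trunk with tip $s$ is empty, so we discard such trunks. In each remaining trunk, fix a simple path from $s$ to the tip $z$, called its *spine*. Call its other agents *twigs*, and put $x=\sigma(z)/K$.

The *detour* of a step from a vertex $u$ to a neighboring agent $v$ is

$$e(u,v):=\operatorname{dist}(u)+d_v-\operatorname{dist}(v)\ge0.$$

The detours along a spine sum to its demand minus $\operatorname{dist}(z)$, which is at most $x$. The twigs of the trunk also have total demand at most $x$.

*Step 1: An acyclic graph.* For $y>0$, let $\lambda(y)$ be the largest integer power of 2 not exceeding $y$, and let $\lambda(0)=0$. The *scales of an agent* $v$ are $\lambda(\sigma(v))$ and $\lambda(\sigma(v))/2$. List the distinct scales of all agents as $\Delta_1>\dots>\Delta_g$, where $g\le2n$.

Consider the dyadic intervals $I=\{a2^j+1,\dots,(a+1)2^j\}$ contained in $[g]$. Each index lies in $O(\log n)$ of them, and each prefix of $[g]$ is a disjoint union of $O(\log n)$ of them. For each such $I$, put

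$$N_I=\{v\in N: v\text{ has a scale }\Delta_i\text{ with }i\in I\},\qquad\theta_I=\frac{\min_{i\in I}\Delta_i}{3n^2}.$$

Every $v\in N_I$ has $\sigma(v)\ge3n^2\theta_I$. Let $H_I$ be the digraph on $N_I$ whose arcs are the steps of detour at most $\theta_I$.

We build an acyclic graph $H$ whose vertices, other than the source and the sink, represent sets of agents.

- Take a copy of $T$, directed away from the source $s$.
- For each $I$, add a separate copy of $H_I$ with its strongly connected components contracted.
- For each $I$ and each $a\in N_I$, add an arc from the tree copy of $a$ to the component of $H_I$ containing $a$.
- Add a sink, with an arc from every component.

Each agent is represented in $O(\log n)$ vertices, so $H$ has $O(n\log n)$ vertices. Every source–sink path in $H$ uses exactly one of the graphs $H_I$.

*Step 2: Every source–sink path is feasible.* Such a path represents $\Pi(a)\cup Z_1\cup\dots\cup Z_q$, where $a\in Z_1$ and $Z_1,\dots,Z_q$ are successive components of some $H_I$. This set is connected together with $s$.

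Choose a simple directed path $Q$ in $H_I$ that starts at $a$, passes through $Z_1,\dots,Z_q$ in order, and ends at some $b\in Z_q$. Summing its detours gives $d(\Pi(a)\cup Q)\le\operatorname{dist}(b)+n\theta_I$.

Every remaining agent belongs to a component with at least two vertices, and so lies on a simple directed cycle of $H_I$. The demand of a cycle equals the sum of its detours, so this agent has demand at most $n\theta_I$. The total demand is therefore at most

$$\operatorname{dist}(b)+(n+n^2)\theta_I\le S-n\theta_I.\tag{4}$$

*Step 3: Covering the spines.* Fix a trunk. For an agent $v$ on its spine, let $\tau(v)$ be $S$ minus the demand of the spine up to and including $v$. Then $\tau$ decreases along the spine, and

$$\sigma(v)-x\le\tau(v)\le\sigma(v),\qquad\tau(v)\ge\tau(z)\ge(K-1)x.$$

Thus $\sigma(v)/2\le\tau(v)\le\sigma(v)$, so $\lambda(\tau(v))$ is one of the scales of $v$. The index of this scale is non-decreasing along the spine. Let $p$ be its value at $z$, and note that $\Delta_p\ge\sigma(z)/4$.

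Partition $[p]$ into $O(\log n)$ dyadic intervals, and cut the spine accordingly. The piece corresponding to $I$ lies in $N_I$, and its detours are at most

$$x=\frac{\sigma(z)}{12n^2}\le\frac{\Delta_p}{3n^2}\le\theta_I.$$

Each nonempty piece is therefore a directed path in $H_I$. It yields a source–sink path in $H$, which follows $T$ to the first agent of the piece and then follows the piece.

Over all trunks we obtain $O(W\log n)$ paths. Their arcs, with multiplicities, form a flow. Apply Theorem 6 to this flow. The new routes visit the same vertices of $H$ as the old paths, so they cover all spines. They are feasible by Step 2. Every vertex of $H$ has $O(\sqrt{W\log n}\cdot\log n)$ runs, so every agent has $O(\sqrt W\log^{5/2}n)$ runs.

*Step 4: Covering the twigs.* For each twig $v$ of each trunk, let $Y$ be the component containing $v$ in $G[\{i\in N:d_i\le x\}]$, where $x$ is the parameter of that trunk. A path of twigs leads from $v$ to a vertex $u$ of the spine, so $Y\cup\{u\}$ is connected.

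Any two of the sets $Y$ are nested or disjoint, since they are components of nested induced subgraphs. Keep one copy of each maximal set, together with a trunk and a vertex $u$ that produced it. The kept sets are disjoint and cover all twigs.

For a kept set $Y$, let $I$ be the dyadic interval of the spine piece containing $u$. Choose one new route through the component of $H_I$ that contains $u$, and add $Y$ to its configuration. If $u=s$, make this choice using the tip in place of $u$.

The configuration stays connected. Each added agent has demand at most $x\le\theta_I$, so by (4) all the additions to one configuration fit together. Each agent gains at most one run. ∎

*Proof of Lemma 4.* Split the configurations by Lemma 5, and concatenate the sequences of Lemmas 6 and 7. ∎

### 5.3 Flow Ordering

This section proves Theorem 6 and does not use the electricity model. Fix a topological order with the source first and the sink last, and put $\kappa=\log(2\nu)$. For routes $P,Q$, let $P\triangle Q$ be the set of vertices that lie on exactly one of them. The key fact is that a large flow always contains two arc-disjoint routes that visit almost the same vertices.

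**Lemma 8.** *Consider a flow of even value $W\ge2$ and a probability distribution $\mu$ on its inner vertices. There are two arc-disjoint routes $P,Q$ with $\mu(P\triangle Q)\le36\kappa/\sqrt W$.*

*Proof.* A *single* is a directed path with at least one arc. A *double* is a pair of such paths that are arc-disjoint and have the same first vertex and the same last vertex. We maintain a set of *marked* vertices, which includes the source and the sink, and a partition of the arcs into singles and doubles whose ends are all marked.

An arc is *paid* in either of two cases:

- it belongs to a single and is not its last arc;
- it belongs to a double and its head lies on only one of the two paths.

The *cost* of the partition is the sum of $\mu(\text{head})$ over all paid arcs. Initially all vertices are marked and each arc is a single, so the cost is zero. We will reduce the marked set to the source and the sink while keeping the cost small.

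*Merging.* Two singles with the same ends can be merged into a double. A double that ends at a vertex can be concatenated with a double that starts there. Neither operation increases the cost, and both reduce the number of parts. Apply them as long as possible.

Suppose that there are now $M$ marked vertices and $\beta$ singles. Number the marked vertices in topological order, and let the *span* of a single be the difference between the numbers of its ends. Exactly $W$ arcs cross each cut of the topological order, so the spans sum to at most $MW$. Hence at most $M\sqrt W$ singles have span greater than $\sqrt W$. No two singles have the same pair of ends, so at most $M\sqrt W$ have span at most $\sqrt W$. Thus

$$\beta\le2M\sqrt W.\tag{5}$$

At an inner vertex, equally many paths of the partition start and end, and doubles cannot both start and end there. So the number of ends of singles at this vertex is at least twice the number of ends of doubles. In total, doubles have at most $\beta$ ends at inner vertices.

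*Changing the marks.* Given an integer $m\ge0$, discard the old marks. Mark the source, the sink and $m$ independent samples from $\mu$. Then repair the partition in two steps.

1. Cut each double at its first and last marked common vertices. The portion between them, if any, remains a double, and the other subpaths become singles. If no common vertex is marked, both paths become singles.
2. At each unmarked vertex, no double now starts or ends, so equally many singles start and end there. Concatenate them in pairs.

All ends are marked again. An arc can become newly paid in only two ways.

First, it may be the last arc of an old single, with an unmarked head $v$. The expected cost of this is $\mu(v)(1-\mu(v))^m\le1/(m+1)$ per single.

Second, it may be one of the two arcs of an old double that enter a common vertex $c$. In this case, all common vertices from one end of the double up to and including $c$ are unmarked. That end must be an inner vertex. List the common vertices from that end as $c_0,c_1,\dots$, and put $y_i=\mu(c_0)+\dots+\mu(c_i)$. The expected cost for this end is at most

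$$2\sum_i\mu(c_i)(1-y_i)^m\le2\int_0^1(1-y)^m\,dy=\frac2{m+1}.$$

By (5), some choice of the samples increases the cost by at most

$$\frac{3\beta}{m+1}\le\frac{6M\sqrt W}{m+1}.\tag{6}$$

*Iterating.* Alternate merging with changing the marks, using $m=\lfloor\nu/2\rfloor,\lfloor\nu/4\rfloor,\dots,0$. There are at most $\kappa$ rounds. In each round $M\le2m+3\le3(m+1)$, so by (6) the cost rises by at most $18\sqrt W$.

At the end only the source and the sink are marked. After a last merging step there is at most one single, and since $W$ is even there is none. We have $W/2$ pairs of routes $(P,Q)$, and the cost is the sum of $\mu(P\triangle Q)$ over these pairs. This sum is at most $18\kappa\sqrt W$, so the cheapest pair satisfies the lemma. ∎

**Lemma 9.** *The arcs of a flow of even value $W\ge2$ can be partitioned into $W/2$ pairs of routes so that each vertex lies in $P\triangle Q$ for at most $53\kappa\sqrt W$ pairs $(P,Q)$.*

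*Proof.* We use reweighting as in [4,17]. Give each inner vertex weight 1. Apply Lemma 8 to the normalized weights, remove the two routes, and double the weights in $P\triangle Q$. The remaining arcs form a flow, so we can repeat until none remain. The final total weight is at most

$$\nu\prod_{j=1}^{W/2}\Big(1+\frac{36\kappa}{\sqrt{2j}}\Big)\le\nu\exp\big(36\kappa\sqrt W\big).$$

So no weight is doubled more than $\log\nu+36\kappa\sqrt W/\ln2\le53\kappa\sqrt W$ times. ∎

*Proof of Theorem 6.* We may assume that $W$ is a power of 2. Otherwise, add direct source–sink arcs and delete their routes at the end, which creates no new runs. Let $f(W)$ be the smallest bound on the number of runs that can be achieved for all flows of value $W$ with $\nu$ inner vertices. Clearly $f(1)=1$.

Pair the routes by Lemma 9. For each pair, and each two consecutive common vertices of that pair, create one arc representing the two subpaths between them. These arcs form a flow of value $W/2$. Order it recursively. Then expand each of its routes into two consecutive routes of the original flow, giving each of them one subpath from every arc. The expanded routes partition the original arcs.

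Suppose that an inner vertex $v$ is common to $a$ pairs and lies on exactly one route in $b$ pairs. Its in-degree is $2a+b$ in the original flow and $a$ in the smaller flow. The $a$ routes through $v$ in the smaller flow expand to $2a$ routes through $v$, which form at most $f(W/2)$ blocks. Exactly $b$ other expanded routes contain $v$. Therefore

$$f(W)\le f(W/2)+53\kappa\sqrt W,$$

which gives $f(W)=O(\kappa\sqrt W)$. ∎

## 6 Conclusion and Future Work

We determined, up to polylogarithmic factors, the worst-case loss in egalitarian welfare when each household in a general network is limited to $k$ intervals. For fixed $k$ the bounds match up to a constant. For contiguous allocations, next-fit attains both the best possible guarantee relative to $\mathrm{OPT}$ and, unless P = NP, the best polynomial-time approximation of $\mathrm{OPT}_1$ as a function of $\Lambda$, each up to a constant. Several questions remain.

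**Constant Loss.** Theorem 5 loses a factor $O(\log^2n)$. Do $\sqrt n\operatorname{polylog}n$ intervals per household always preserve a constant fraction of $\mathrm{OPT}$?

**Computation with Several Intervals.** Theorem 5 is stated only as an existence result, and Theorem 3 concerns only $k=1$. How well can $\mathrm{OPT}_k$ be approximated in polynomial time for larger $k$?

**Trees.** Our upper bounds apply to trees, but our lower-bound networks contain cycles. The exact price of contiguity on trees is not settled here.
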